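# On testability of the uniqueness of the set of $k$-means

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a sample can tell whether a distribution on $\mathbb R^d$ has a single set of $k$-means. For every $k\ge2$ and $d\ge1$, no test of uniqueness is both of asymptotic level $\alpha<1$ and consistent over the smooth positive densities on a cube, even pointwise. Over a Denjoy–Carleman class, such a test exists if and only if the class is quasi-analytic. One also exists for finite Gaussian mixtures with $k$-means in a given cube. The bootstrap test of Cárcamo, Cuevas and Rodríguez turns out to be universal: on a $\sigma$-compact model it succeeds whenever any test does, provided that the number of replicates grows slowly enough. We find the exact admissible growth and a formula for the excess of rejections.

## 1 Introduction

The $k$-means procedure summarizes a distribution $P$ on $\mathbb R^d$ by $k$ centers $a=(a_1,\dots,a_k)$ that minimize
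$$\Phi(a)=\Phi(P;a)=Pf_a,\qquad f_a(x)=\min_i|x-a_i|^2 .$$
The minimum $W$ is the within cluster sum of squares (WCSS). We write $\mathcal S_P(k)$ for the collection of optimal sets of centers, and $P\in\mathrm{UP}(k)$ if there is only one. The classical limit theory (Pollard, 1982) assumes this property.

Cárcamo, Cuevas and Rodríguez (2024), cited below as CCR, characterized uniqueness through the limit law of the empirical WCSS. They proposed a bootstrap test for
$$H_0:P\in \mathrm{UP}(k)\qquad\text{against}\qquad H_1:P\notin\mathrm{UP}(k). \tag{1}$$
They proved that the bootstrap is consistent under $H_0$ and studied the power by simulation. They also observed that the test rejects too often unless the sample is very large.

This raises a prior question: *for which models can (1) be tested consistently at all, by any method?* We only ask for guarantees at each fixed $P$. The closeness of null and alternative distributions is then no obstacle in itself, as the problem of testing whether a mean is zero shows.

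In Section 2 we construct densities with prescribed collections of $k$-means sets. In Section 3 we obtain the asymptotic level and power of the CCR test as functions of the number of replicates. Section 4 answers the question. Theorem 2 shows that the CCR test works on every $\sigma$-compact model on which some test works. Theorem 3 shows that, for smooth densities, the dividing line is quasi-analyticity. Section 5 collects practical consequences.

## 2 Prescribed patterns of (non-)uniqueness

### 2.1 Basic definitions and notation

Fix $k\ge2$, $d\ge1$, $\alpha\in(0,1)$ and $C=[-1,1]^d$. The letter $c$ denotes positive constants that may change between occurrences and may depend on $P$, but not on $n$. We use the following assumption.

**(Reg)** *Regularity assumption.* $P$ has a Lebesgue density and finite moments of all orders, and all its sets of $k$-means lie in the interior of $C$.

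When $P$ has a density and finite variance, optimal sets exist and have $k$ points. Their Voronoi cells have positive mass, and each center is the mean of its cell (Graf and Luschgy, 2000, Section 4). In particular, every density supported on $C$ satisfies (Reg).

Let $A(P)\subset C^k$ be the set of minimizers of $\Phi$. For $t>0$ put
$$\rho_P(t)=\min\{\Phi(a)-W:\ a\in C^k,\ \operatorname{dist}(a,A(P))\ge t\}>0,$$
with $\min\emptyset=\infty$. We say that $P\in\mathrm{UP}(k)$ has *order* $r$ if $\rho_P(t)\asymp t^r$ as $t\downarrow0$. In that case $\Phi-W\ge c\operatorname{dist}(\cdot,A(P))^r$ on $C^k$. If $a^0\in A(P)$ has cells $V_i$, moving the centers while keeping the cells fixed gives
$$\Phi(a^0+v)\le W+\sum_iP(V_i)|v_i|^2. \tag{2}$$
Hence $r\ge2$.

For a sequence of possibly randomized tests, $\beta_n(P)$ is the probability of rejecting $H_0$ with $n$ independent observations from $P$. The sequence is *valid* on a model if $\limsup\beta_n(P)\le\alpha$ at each null $P$ and $\beta_n(P)\to1$ at each alternative. Following CCR, $P\in\mathrm{CNU}(k)$ (continuous non-uniqueness) means that $\mathcal S_P(k)$ has no isolated point in the Hausdorff metric.

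Apart from CCR, the closest work is by Eltzner (2020). He tests the reverse null hypothesis for M-estimators, assuming finitely many minimizers. For Fréchet means, Blanchard and Jaffe (2022) estimate the set of minimizers consistently in the Hausdorff metric, which does not decide its cardinality. Hundrieser, Eltzner and Huckemann (2026) prove lower bounds for uniform estimation near non-uniqueness. Huckemann and Lytchak (2026) show, by adding atoms, that uniqueness and non-uniqueness are both dense on certain noncontractible spaces. None of these results decides whether (1) has a valid test. The link between testability and $F_\sigma$ sets used in Section 4 goes back to Dembo and Peres (1994).

To measure smoothness, let $1=M_0\le M_1\le\cdots$ be a log-convex sequence. A function on a cube belongs to the *Denjoy–Carleman class* $\mathcal C^M$ if it extends to a smooth function $u$ on a neighbourhood of the cube, with
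$$|\partial^\nu u|\le c^{|\nu|+1}\,|\nu|!\,M_{|\nu|}\quad\text{for all multi-indices }\nu .$$
This class is an algebra containing the analytic functions. It is *quasi-analytic* (its members are determined by their Taylor series at one point) exactly when
$$\sum_{j\ge1}\frac{M_{j-1}}{jM_j}=\infty. \tag{QA}$$
The analytic class, $M_j=1$, satisfies (QA). The Gevrey classes, $M_j=(j!)^\gamma$ with $\gamma>0$, do not. We denote by $\mathcal P_M$ the set of distributions on $C$ with a strictly positive density in $\mathcal C^M$.

Let $\mathcal E$ be the Banach space of smooth functions on $\mathbb R$, supported in $[-2,2]$, for which
$$\|g\|_{\mathcal E}=\sup_{j\ge0}\frac{\|g^{(j+2)}\|_\infty}{2^jj!M_j}<\infty .$$
If $g\in\mathcal E$, then $g$, $g'$ and $g''$ belong to $\mathcal C^M$. The following fact is classical.

**Lemma 1.** *Suppose that (QA) fails, and let $O\subset(-2,2)$ be open. There is a series $u=\sum u_i$, convergent in $\mathcal E$, of nonnegative functions compactly supported in $O$, such that $\{u>0\}=O$.*

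*Proof.* Let $\lambda_0\ge\lambda_1\ge\dots>0$ be summable. By Hörmander (1990, Theorem 1.3.5), there is a smooth probability density supported in $[0,\sum\lambda_j]$ whose $j$-th derivative is bounded by $2^j/(\lambda_0\cdots\lambda_j)$. Take $\lambda_0=\lambda_1=\lambda_2=\delta$ and $\lambda_{j+2}=\min\{\delta,M_{j-1}/(jM_j)\}$ for $j\ge1$.

Only finitely many terms are truncated, so for small $\delta$ the density belongs to $\mathcal E$. Its support shrinks to a point as $\delta\to0$. Cover $O$ by the positivity sets of countably many translates of such functions, each supported in $O$, and add them with small positive weights. ∎

### 2.2 An arc of $k$-means sets

Write $x=(y,z)\in\mathbb R\times\mathbb R^{d-1}$, omitting $z$ if $d=1$. Let $\mathcal A=\{-1\le a_1\le\dots\le a_k\le1\}$. For $a\in\mathcal A$, the boundaries between cells are $m_i(a)=(a_i+a_{i+1})/2$. On the line,
$$f_a''=2-2\sum_{i<k}(a_{i+1}-a_i)\,\delta_{m_i(a)}$$
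in the sense of distributions. Thus, if $h\in C^2[-1,1]$ and $h=h'=0$ at $\pm1$,
$$\int f_a\,h''=2\int h-2\sum_{i<k}(a_{i+1}-a_i)\,h(m_i(a)). \tag{3}$$
This identity lets us shape $\Phi$ by adding a second derivative to the density. Put $s_0=-1+2/k$ and $O=(s_0-1/k,\,s_0+1/k)$.

**Proposition 1.** *Suppose that (QA) fails. There exist*

- *a distribution $P^0\in\mathcal P_M$ with density $\varphi(y)\psi(z)$, where $\psi$ is analytic,*
- *a nondegenerate compact interval $J\subset O$ centered at $s_0$, and*
- *an analytic map $s\mapsto a(s)$ from $J$ to the interior of $\mathcal A$, with $m_1(a(s))=s$ and $m_i(a(s))\notin O$ for $i\ge2$,*

*such that $\mathcal S_{P^0}(k)=\{K(s):s\in J\}$, where $K(s)=\{(a_i(s),0):i\le k\}$.*

*Proof.* **Step 1: the uniform distribution.** For the uniform law on $[-1,1]$, the objective on $\mathcal A$ is
$$\Phi_u(a)=\frac{(1+a_1)^3+(1-a_k)^3}{6}+\sum_{i<k}\frac{(a_{i+1}-a_i)^3}{24}.$$
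It is convex, with positive definite Hessian in the interior. Its only minimizer is $\bar a_i=-1+(2i-1)/k$, and $m_1(\bar a)=s_0$. The function
$$\Psi(a)=\frac{\Phi_u(a)-\Phi_u(\bar a)}{2(a_2-a_1)}$$
also has a nondegenerate minimum at $\bar a$. Choose an open ball $U\subset\mathcal A$ around $\bar a$ on which $\Psi$ has positive definite Hessian and $m_i(a)\notin O$ for $i\ge2$.

For $s$ near $s_0$, the implicit function theorem gives a critical point $a(s)$ of $\Psi$ on $U\cap\{m_1=s\}$, analytic in $s$. By strict convexity it is the unique minimizer on that slice. The profile $\chi(s)=\Psi(a(s))$ is analytic and convex, vanishes only at $s_0$, and satisfies $\chi(s)\le c|s-s_0|^2$ and $|\chi'(s)|\le c|s-s_0|$.

**Step 2: flattening the profile.** Take $u$ from Lemma 1 for the interval $(1,2)$, and set $\theta(s)=\int_{|s|}^\infty u\big/\int u$. For a small $\varepsilon<1/k$ and an integer $N$, define
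$$\eta(s)=\frac1N\sum_{j=1}^N\theta\Big(\frac{2^j(s-s_0)}{\varepsilon}\Big),\qquad h=\eta\chi .$$
Then $0\le\eta\le1$, and $\eta(s)=0$ for $|s-s_0|\ge\varepsilon$. The set $\{\eta=1\}$ is the interval $J=\{|s-s_0|\le2^{-N}\varepsilon\}$.

At each point at most one summand of $\eta$ has nonzero derivatives. Therefore
$$|s-s_0|\,|\eta'(s)|+|s-s_0|^2\,|\eta''(s)|\le c/N,$$
with $c$ independent of $\varepsilon$ and $N$. Since $\chi''\ge0$, it follows that $h''\ge-c/N$. Fix $N$ so large that $\varphi=\frac12+h''$ is positive. It is a probability density of class $\mathcal C^M$ on $[-1,1]$.

Let $\Phi_\varphi$ be its objective, and put $W_0=\Phi_u(\bar a)+2\int h$. For $a\in U$, (3) gives
$$\Phi_\varphi(a)-W_0=2(a_2-a_1)\{\Psi(a)-h(m_1(a))\}\ge0,$$
with equality exactly when $a=a(s)$ for some $s\in J$. On $\mathcal A\setminus U$, the left side is at least
$$\min_{\mathcal A\setminus U}\Phi_u-\Phi_u(\bar a)-4\|h\|_\infty .$$
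This is positive for small $\varepsilon$, because $\|h\|_\infty\le c\varepsilon^2$. The case $d=1$ is proved.

**Step 3: higher dimensions.** Let $Y$ have density $\varphi$. Let $Z$ be independent of $Y$, with density $\psi\propto e^{-|z|^2/\tau}$ on $[-1,1]^{d-1}$. For centers $(a_i,e_i)\in C$ with $a\in\mathcal A$,
$$\Phi(a,e)=\mathrm E|Z|^2+\mathrm E\min_i\{(Y-a_i)^2+w_i\},\qquad w_i=|e_i|^2-2e_i\cdot Z .$$
As $\tau\to0$, this converges uniformly to $\mathrm E\min_i\{(Y-a_i)^2+|e_i|^2\}$, whose minimizers are the points $(a(s),0)$, $s\in J$. So for small $\tau$ all minimizers lie in an arbitrarily small neighbourhood of that arc. There, the gaps $a_{i+1}-a_i$ and the masses $p_i$ of the one-dimensional cells of $a$ are bounded below.

Given $Z$, the terms $w_i$ can change the minimizing index only if $Y$ is within $c\max|w_i|$ of some point $(a_i+a_j)/2$, $i\ne j$. The change saves at most $2\max|w_i|$. As $\varphi$ is bounded and $\mathrm EZ=0$,
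$$\Phi(a,e)\ge\Phi(a,0)+\sum_ip_i|e_i|^2-c|e|^2\big(|e|^2+\mathrm E|Z|^2\big),$$
with $c$ independent of $\tau$. For small $\tau$, every minimizer therefore has $e=0$, and Step 2 applies. ∎

### 2.3 Selecting subsets of the arc

**Lemma 2.** *Let $g\in C^2[-1,1]$ satisfy $g\ge0$, $g''<\varphi$, and $g=g'=0$ at $\pm1$. Let $P^g$ have density $(\varphi-g'')(y)\psi(z)$, and put*
$$J(g)=\{s\in J:\ g(m_i(a(s)))=0\text{ for all }i<k\}.$$
*If $J(g)\ne\emptyset$, then $\mathcal S_{P^g}(k)=\{K(s):s\in J(g)\}$.*

*Proof.* For any centers $a\in C^k$ and any $z$, the function $y\mapsto y^2-f_a(y,z)$ is convex. Its integral against $g''$ is thus nonnegative, and so
$$\Phi(P^g;a)+2\int g\ \ge\ \Phi(P^0;a)\ \ge\ \min\Phi(P^0;\cdot).$$
The second inequality is an equality exactly at the sets $K(s)$. By (3), the gap in the first inequality at $K(s)$ is
$$2\sum_{i<k}\big(a_{i+1}(s)-a_i(s)\big)\,g\big(m_i(a(s))\big), \tag{4}$$
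which vanishes exactly for $s\in J(g)$. ∎

**Example 1 (analytic densities).** Apply Proposition 1 with any Gevrey class. Fix a nonempty finite set $D\subset J$ and an integer $\ell\ge1$, and let
$$\omega(y)=(1-y^2)^2\prod_{s\in D}\prod_{i<k}\big(y-m_i(a(s))\big)^{2\ell}.$$
Hermite interpolation at the zeros of $\omega$ gives $h=p+\omega v$, with $p$ a polynomial and $v$ smooth. Choose a polynomial $\tilde v<v$ on $[-1,1]$, so close to $v$ in $C^2$ that $g=\omega(v-\tilde v)$ satisfies $g''<\varphi$.

Then $J(g)=D$, and $\varphi-g''=\frac12+(p+\omega\tilde v)''$ is a polynomial. Thus $P^g$ has a positive analytic density and exactly $|D|$ sets of $k$-means. If $D=\{s_0\}$, the excess (4) is $O(|s-s_0|^{2\ell})$, while $|a(s)-a(s_0)|\ge|s-s_0|$. Hence
$$P^g\in\mathrm{UP}(k),\qquad\rho_{P^g}(t)=O(t^{2\ell}). \tag{5}$$

## 3 Asymptotic behaviour of the bootstrap test

Throughout this section we assume (Reg). Let $\mathbb P_n$ and $\mathbb P_n^*$ be the empirical and bootstrap measures, and let $\mathrm E^*$ denote expectation given the sample. Put
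$$W_n=\min_{a\in C^k}\mathbb P_nf_a,\qquad W_n^*=\min_{a\in C^k}\mathbb P^*_nf_a,\qquad T_n^*=\sqrt n\,(W_n^*-W_n).$$
The *CCR test* (their Section 5.2) draws $B_n$ conditionally independent copies of $T_n^*$, with mean $\bar T$ and sample standard deviation $\hat s$. It rejects when
$$\sqrt{B_n}\,\bar T<q_\alpha\hat s,$$
where $q_\alpha=F^{-1}(\alpha)$ and $F$ is the standard normal distribution function.

### 3.1 The bootstrap bias of the WCSS

The test is governed by $b_n=-\mathrm E^*T_n^*$. If $\hat a$ minimizes $\mathbb P_nf_a$, then $\mathrm E^*\mathbb P_n^*f_{\hat a}=W_n$, so
$$b_n=\mathrm E^*\sup_a\sqrt n\,\mathbb P_n^*(f_{\hat a}-f_a)\ge0. \tag{6}$$

Write $\mathbb G_n=\sqrt n(\mathbb P_n-P)$ and $\mathbb G_n^*=\sqrt n(\mathbb P_n^*-\mathbb P_n)$. On $C^k$ we have $|f_a-f_{a'}|\le L|a-a'|$, with $L(x)=2(|x|+\sqrt d)$. So the class $\{f_a-f_{a'}:|a-a'|\le t\}$ has envelope $tL$, and its uniform entropy integral is bounded in terms of $kd$.

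For such a class, the $L^p$ norm of the supremum of the empirical process is at most a constant times the $L^p$ norm of the envelope, for $p\ge2$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). Applying this under $P$, and conditionally under $\mathbb P_n$, we get
$$\Big\|\sup_{|a-a'|\le t}|\mathbb G(f_a-f_{a'})|\Big\|_p\le c_pt,\qquad\Big\|\sup_a|\mathbb Gf_a|\Big\|_p\le c_p. \tag{7}$$
Here $a'$ is fixed, $\mathbb G$ is $\mathbb G_n$, $\mathbb G_n^*$ or their sum, and the norms are unconditional.

Under $H_0$, fix $a^0\in A(P)$ and write $f_0=f_{a^0}$. The variance $\sigma^2$ of $f_0(X)$ is positive, since spheres are $P$-null. Define
$$R_n=\sqrt n(\mathbb P_nf_0-W_n)\ge0,\qquad R_n^*=\sqrt n(\mathbb P_n^*f_0-W_n^*)\ge0 .$$
Then
$$T_n^*=\mathbb G_n^*f_0+R_n-R_n^*,\qquad b_n=\mathrm E^*R_n^*-R_n. \tag{8}$$
By dominated convergence,
$$f_{a^0+v}-f_0=v\cdot\dot f+o(|v|)\ \text{ in }L^2(P),\qquad\dot f(x)=\big(-2(x-a_i^0)1_{V_i}(x)\big)_{i\le k}. \tag{9}$$
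We have $P\dot f=0$. The block diagonal matrix $\Sigma=P\dot f\dot f^{\top}$ is positive definite, because $P$ has a density and each cell has positive mass.

If $P$ has order $r$, set $\delta_n=n^{-1/(2r-2)}$, so that $\sqrt n\,\delta_n^r=\delta_n$. The next lemma is a moment version of the usual rate argument for M-estimators; compare Eltzner (2020, Proposition 3.7).

**Lemma 3.** *Let $P\in\mathrm{UP}(k)$ and $p\ge2$.*

*(i) For all $t>0$, $\|R_n\|_p+\|R_n^*\|_p\le c\{t+(\sqrt n\,\rho_P(t))^{-1}\}$.*

*(ii) If $P$ has order $r$, then $\|R_n\|_p+\|R_n^*\|_p\le c\delta_n$. Moreover, the empirical and bootstrap minimizers are within $O_P(\delta_n)$ of $A(P)$.*

*Proof.* With $\mathbb G=\mathbb G_n$ and $\mathbb G=\mathbb G_n+\mathbb G_n^*$ respectively, $R_n$ and $R_n^*$ are the maxima of
$$Q(a)=\mathbb G(f_0-f_a)-\sqrt n\,(\Phi(a)-W).$$
After relabelling the centers, we may assume that $|a-a^0|=\operatorname{dist}(a,A(P))$.

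For (i), use (7) when $|a-a^0|\le t$. Otherwise $Q(a)\le S-\sqrt n\rho_P(t)\le S^2/(\sqrt n\rho_P(t))$, where $S=2\sup_a|\mathbb Gf_a|$, and (7) applies again.

For (ii), (7) shows that
$$\Lambda=\sum_{j\ge0}2^{-3j/2}\,\delta_n^{-1}\sup_{|a-a^0|\le2^j\delta_n}|\mathbb G(f_a-f_0)|$$
is bounded in every $L^p$. If $|a-a^0|=t\delta_n$, then
$$Q(a)\le\delta_n\{3\Lambda\max(1,t)^{3/2}-ct^r\}.$$
Since $r\ge2$, this is at most $c\delta_n(1+\Lambda^4)$. At a maximizer $Q(a)\ge0$, which forces $t\le c(1+\Lambda^2)$. ∎

We also need matching lower bounds.

**Lemma 4.** *If $P\notin\mathrm{UP}(k)$, then $1/b_n=O_P(1)$. If $P\in\mathrm{UP}(k)$ has order $r$, then $\delta_n/b_n=O_P(1)$.*

*Proof.* In the first case put $\delta_n=1$. We claim that, in both cases, there are nonrandom $a^1,a^2\in C^k$, at distance $O(\delta_n)$ from each other, such that
$$\operatorname{sd}_P(f_{a^1}-f_{a^2})\ge c\delta_n,\qquad|\hat a-a^i|=O_P(\delta_n),\qquad\Delta_i:=\sqrt n(\mathbb P_nf_{a^i}-W_n)=O_P(\delta_n). \tag{10}$$

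In the first case, take two different optimal sets. Some center of $a^1$ is not a center of $a^2$. On its cell, $f_{a^1}\ne f_{a^2}$ outside finitely many hyperplanes. The difference has mean zero, so it has positive variance. Also $\Delta_i\le2\sup_a|\mathbb G_nf_a|$, and (10) follows.

In the second case, take $a^1=a^0$ and let $a^2$ attain $\rho_P(\delta_n)$. Label $a^2$ and $\hat a$ so that they are as close as possible to $a^0$. Then $|a^2-a^0|\asymp\delta_n$, and (9) gives the first part of (10) for large $n$. The rest follows from Lemma 3, since $\Delta_1=R_n$ and
$$\Delta_2=R_n+\mathbb G_n(f_{a^2}-f_0)+\sqrt n\,\rho_P(\delta_n).$$

Now $|f_{a^1}-f_{a^2}|/\delta_n\le cL$. By Chebyshev's inequality, the first bound in (10) also holds for the empirical standard deviation, with a smaller $c$ and with probability tending to one. By the triangle inequality, for some sample-dependent $i\in\{1,2\}$ the function $u=f_{\hat a}-f_{a^i}$ then has empirical standard deviation at least $c\delta_n$. Furthermore, $\mathbb P_n|u|^3=O_P(\delta_n^3)$.

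By (6) and the Berry–Esseen theorem, applied conditionally,
$$b_n\ge\mathrm E^*(\mathbb G_n^*u-\Delta_i)_+\ge\delta_n\Big\{F\Big(-\frac{\Delta_i+\delta_n}{c\delta_n}\Big)-o_P(1)\Big\}.$$
The argument of $F$ is $O_P(1)$, which proves the lemma. ∎

### 3.2 Level and power

**Theorem 1.** *Assume (Reg), and let $\beta_n$ be the rejection probability of the CCR test with $B_n\to\infty$. The following statements hold, also along subsequences.*

*(i) If $P\notin\mathrm{UP}(k)$, then $\beta_n(P)\to1$.*

*(ii) If $P\in\mathrm{UP}(k)$, then $\beta_n(P)\to\alpha$ if and only if $\sqrt{B_n}\,b_n\to0$ in probability.*

*(iii) If $P\in\mathrm{UP}(k)$ has order $r$, then $\beta_n(P)\to\alpha$ if and only if $B_n=o(n^{1/(r-1)})$. If $B_n/n^{1/(r-1)}\to\infty$, then $\beta_n(P)\to1$.*

*(iv) If $P\in\mathrm{UP}(k)$, $\Phi$ has a positive definite Hessian $H$ at $a^0$, and $B_n/n\to\lambda<\infty$, then*
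$$\beta_n(P)\to F\big(q_\alpha+\kappa\sqrt\lambda\big),\qquad\kappa=\frac{\operatorname{tr}(H^{-1}\Sigma)}{2\sigma}\ \ge\ \frac1\sigma\sum_{i=1}^k\mathrm E\big(|X-a_i^0|^2\mid X\in V_i\big). \tag{11}$$

*Proof.* Since $|T_n^*|\le\sup_a|\mathbb G_n^*f_a|$, all moments of $T_n^*$ are bounded. Hence $\hat s=O_P(1)$ and $\sqrt{B_n}\,\bar T=-\sqrt{B_n}\,b_n+O_P(1)$. Lemma 4 now gives (i).

Under $H_0$, Lemma 3(i) gives $\|R_n^*\|_2\to0$. By (8), the conditional standard deviation $s_n$ of $T_n^*$ tends to $\sigma$ in probability. The bound on fourth moments gives $\hat s/s_n\to1$ in probability. The conditional Berry–Esseen theorem for the $B_n$ replicates then yields
$$\beta_n(P)=\mathrm E\,F\big(q_\alpha+\sqrt{B_n}\,b_n/s_n\big)+o(1). \tag{12}$$
As $b_n\ge0$, this proves (ii). If $P$ has order $r$, Lemmas 3 and 4 show that both $b_n/\delta_n$ and $\delta_n/b_n$ are $O_P(1)$. Together with (12), this proves (iii).

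In (iv) the order is 2, and we use the local expansion of Pollard (1982). With $Q$ and $\mathbb G$ as in Lemma 3,
$$\sqrt n\,Q(a^0+v/\sqrt n)=-v\cdot\mathbb G\dot f-\tfrac12v^\top Hv+o_P(1).$$
For fixed $v$ this follows from (9). It is uniform on bounded sets: cover such a set by $O(\epsilon^{-kd})$ balls of radius $\epsilon$, and apply (7) to each ball with $p>kd$.

The maximizing $v$ is $O_P(1)$ by Lemma 3(ii). Therefore
$$\sqrt n\,\max Q=\tfrac12(\mathbb G\dot f)^\top H^{-1}(\mathbb G\dot f)+o_P(1).$$
The left side and the quadratic form are bounded in $L^2$, so the remainder tends to zero in $L^1$. Insert this in (8), for both choices of $\mathbb G$. Conditionally, $\mathbb G_n^*\dot f$ has mean zero and covariance tending to $\Sigma$. Thus $\sqrt n\,b_n\to\frac12\operatorname{tr}(H^{-1}\Sigma)$ in probability, and (12) gives the limit in (11).

Finally, (2) implies $H\preceq2\operatorname{diag}(P(V_i)I_d)$, which gives the bound on $\kappa$. ∎

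## 4 A characterization of the testable models

### 4.1 Universality of the bootstrap test

We give the distributions satisfying (Reg) the metric $\int(1+|x|^2)\,d|P-P'|$. In this metric, $\Phi(P;\cdot)$ depends continuously on $P$, uniformly on $C^k$. The rejection probability of any test is also continuous in $P$, for each $n$.

**Theorem 2.** *Let $\mathcal P$ be a model satisfying (Reg) and meeting both hypotheses, and let $\mathcal P_0=\mathcal P\cap\mathrm{UP}(k)$. Consider the following assertions.*

*(i) $\mathcal P_0$ is $\sigma$-compact.*

*(ii) The CCR test is valid on $\mathcal P$ whenever $B_n\to\infty$ sufficiently slowly.*

*(iii) Some sequence of tests satisfies*
$$\sup_{P\in\mathcal P_0}\limsup_n\beta_n(P)<\inf_{P\in\mathcal P\setminus\mathcal P_0}\limsup_n\beta_n(P).$$

*Then (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii). If $\mathcal P$ is $\sigma$-compact, all three are equivalent.*

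*Proof.* Suppose that $\mathcal P_0=\bigcup_j\mathcal K_j$ with each $\mathcal K_j$ compact. We claim that $\rho_j(t)=\inf_{P\in\mathcal K_j}\rho_P(t)$ is positive for $t>0$.

If not, there are $P_m\to P$ in $\mathcal K_j$ and $a^m\to a\in A(P)$ with $\operatorname{dist}(a^m,A(P_m))\ge t$. Along a subsequence, minimizers for $P_m$ converge to a point of $A(P)$. By uniqueness this point is a permutation of $a$. Since $A(P_m)$ is invariant under permutations, this is a contradiction.

Consequently $\epsilon_{j,n}=\inf_t\{t+(\sqrt n\rho_j(t))^{-1}\}\to0$ for each $j$. A diagonal argument gives $\epsilon_n\to0$ with $\epsilon_{j,n}=o(\epsilon_n)$ for every $j$. By (8) and Lemma 3(i), $b_n=o_P(\epsilon_n)$ at every $P\in\mathcal P_0$. Theorem 1 shows that the test is valid if $B_n\to\infty$ and $B_n=O(\epsilon_n^{-2})$. This proves (ii), and (ii) clearly implies (iii).

Finally, assume (iii) and choose $\gamma$ strictly between its two sides. Then
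$$\mathcal P_0=\bigcup_N\bigcap_{n\ge N}\{P\in\mathcal P:\beta_n(P)\le\gamma\}.$$
This is a countable union of closed subsets of $\mathcal P$, so it is $\sigma$-compact if $\mathcal P$ is. ∎

Most of the examples in CCR are Gaussian mixtures. To treat them we use o-minimal structures; see van den Dries (1998). Their *definable* sets include the semialgebraic sets and are closed under Boolean operations and quantification over real variables. Each definable set is a finite union of cells, and hence is $\sigma$-compact. The cells can be chosen so that finitely many given definable functions are $C^1$ on each.

Speissegger (1999) constructs an o-minimal structure, the Pfaffian closure of the real field, in which $\exp$ is definable and the following holds. A function on a connected definable open set is definable whenever its partial derivatives are definable and $C^1$.

**Corollary 1.** *There is a single sequence $B_n\to\infty$ for which the CCR test is valid on all finite mixtures of nonsingular Gaussian distributions satisfying (Reg), whatever the number of components.*

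*Proof.* We first show, by induction on $d$, that for every $m$ and every polynomial $p$ the function
$$\Gamma(u,t)=\int_{\{x:\ u_j\cdot x\le t_j,\ j\le m\}}p(x)\,e^{-|x|^2/2}\,dx$$
is definable in the Pfaffian closure. The case $d=0$ is trivial.

Consider the open set of parameters where all $u_j\ne0$ and the $m$ hyperplanes are distinct. Choose orthonormal coordinates on each hyperplane semialgebraically. By the induction hypothesis and linearity, the integral of a polynomial times $e^{-|x|^2/2}$ over each facet is definable. The divergence theorem then reduces the claim to $p=1$.

For $p=1$, the function $\Gamma$ is $C^1$ on this open set. Its derivatives with respect to $t_j$ and $u_j$ are the integrals over the $j$-th facet of $e^{-|x|^2/2}/|u_j|$ and $-xe^{-|x|^2/2}/|u_j|$. They are definable, so Speissegger's theorem applies on finitely many open cells with dense union. Continuity extends definability to all parameters with nonzero $u_j$. A constraint with $u_j=0$ is either vacuous or impossible, so the induction is complete.

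Now fix the number of components. Voronoi cells are polyhedra. After an affine change of variable for each component, we see that $\Phi$ is definable jointly in the centers and the mixture parameters. The set of parameters for which (Reg) and $\mathrm{UP}(k)$ hold is therefore definable, and so $\sigma$-compact. The distribution depends continuously on the parameters. Taking the union over the number of components gives condition (i) of Theorem 2. ∎

### 4.2 Smooth densities

**Theorem 3.** *Let $k\ge2$ and $d\ge1$. A valid test of uniqueness on $\mathcal P_M$ exists if and only if (QA) holds. More precisely:*

*(i) If (QA) fails, every sequence of tests satisfies*
$$\inf_{P\in\mathcal P_M,\ |\mathcal S_P(k)|=2}\ \limsup_n\beta_n(P)\ \le\ \sup_{P\in\mathcal P_M\cap\mathrm{UP}(k)}\ \limsup_n\beta_n(P). \tag{13}$$
*The same holds with the infimum taken over $\mathcal P_M\cap\mathrm{CNU}(k)$.*

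*(ii) If (QA) holds and $B_n\to\infty$, the CCR test is valid on $\mathcal P_M$ if and only if*
$$\log B_n/\log n\to0. \tag{14}$$
*If (14) fails, then $\limsup\beta_n(P)=1$ at some null distribution with a positive analytic density.*

*Proof.* (i) We use the notation of Proposition 1. Let $\mathcal G_0$ consist of the nonnegative $g\in\mathcal E$ that vanish outside $O$, satisfy $\|g\|_{\mathcal E}<\frac12\min\varphi$, and vanish on some nondegenerate subinterval of $J$. Its closure $\mathcal G$ in $\mathcal E$ is a nonempty complete metric space.

For $g\in\mathcal G$ we have $P^g\in\mathcal P_M$ and $J(g)=\{s\in J:g(s)=0\}$. This set is nonempty by compactness. By Lemma 2, it is homeomorphic to $\mathcal S_{P^g}(k)$.

Let $g\in\mathcal G_0$ vanish on a nondegenerate compact interval $I\subset J$, and let $D\subset I$ be nonempty and closed. Take $u=\sum u_i$ from Lemma 1 for the open set $O\setminus D$. Each partial sum vanishes near $D$, so $g+t\sum_{i\le m}u_i\in\mathcal G_0$ for all small $t>0$ and all $m$. Hence $g+tu\in\mathcal G$, and $J(g+tu)=D$. Letting $t\to0$, we see that each of the following holds on a dense subset of $\mathcal G$:

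- $J(g)$ is a single point;
- $J(g)$ has exactly two points;
- $J(g)$ is a nondegenerate interval.

The sets $\{g\in\mathcal G:\operatorname{diam}J(g)<1/N\}$ are open, by compactness of $J$. They are dense by the first item. Now let $\gamma$ be smaller than the left side of (13). The sets
$$\bigcup_{n\ge N}\{g\in\mathcal G:\beta_n(P^g)>\gamma\}$$
are also open, and they are dense by the second item.

By Baire's theorem, some $g$ belongs to both sets for every $N$. Then $P^g\in\mathrm{UP}(k)$ and $\limsup\beta_n(P^g)\ge\gamma$, which proves (13). For $\mathrm{CNU}(k)$, use the third item in place of the second.

(ii) Rolin, Speissegger and Wilkie (2003) prove that, under (QA), the functions of class $\mathcal C^M$ on the cubes $[-1,1]^m$, $m\ge1$, are all definable in one polynomially bounded o-minimal structure. In such a structure, a positive definable function of $t$ is asymptotic to $ct^r$ as $t\downarrow0$, for some real $r$ (Miller, 1994). We use this to show that every null $P\in\mathcal P_M$ has an order.

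Let $\xi$ be the density of $P$, and let $\Delta$ be the standard $d$-simplex with barycentric coordinates $t_0,\dots,t_d$. Differentiation under the integral sign shows that
$$I(w,v_0,\dots,v_d)=\int_\Delta\Big|\sum_jt_jv_j-w\Big|^2\,\xi\Big(\sum_jt_jv_j\Big)\,dt_1\cdots dt_d$$
is of class $\mathcal C^M$ on $C^{d+2}$. The integral of $|x-w|^2\xi(x)$ over the simplex with vertices $v_j$ equals $|\det(v_1-v_0,\dots,v_d-v_0)|\,I$. It is therefore a definable function of $w$ and the vertices.

For distinct centers, each Voronoi cell meets $C$ in a polytope with at most $k+2d$ facets. This polytope is the union of a bounded number of simplices with disjoint interiors, the bound depending only on $k$ and $d$. That given vertices describe such a decomposition is a semialgebraic condition on the vertices and the centers. Quantifying over the vertices, we find that $\Phi$ is definable on the set of distinct centers. By continuity it is definable on $C^k$. Hence $\rho_P$ is definable, and $P$ has an order $r<\infty$.

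Condition (14) implies $B_n=o(n^{1/(r-1)})$ for every $r\ge2$. The test is then valid by Theorem 1.

If (14) fails, choose $\ell$ with $1/(2\ell-1)<\limsup\log B_n/\log n$. The null distribution in (5) has a positive analytic density, so it belongs to $\mathcal P_M$, and its order satisfies $r\ge2\ell$. Along a subsequence, $B_n/n^{1/(r-1)}\to\infty$. By Theorem 1(iii), the rejection probability tends to one along that subsequence. ∎

## 5 Practical conclusions

(1) Smoothness alone does not make uniqueness testable. A test that is consistent against all smooth densities with two sets of $k$-means has asymptotic size one over the smooth densities with a single set.

(2) The number of replicates in the CCR test is a tuning parameter, and increasing it can destroy the level. With a nonsingular Hessian and $B_n\to\infty$, the level is correct exactly when $B_n=o(n)$. The choice $B_n=\lceil(\log n)^2\rceil$ works for all quasi-analytic classes at once.

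(3) Formula (11) quantifies the over-rejection. For $k$ well separated spherical Gaussian components with a common variance, neglecting the overlap gives $\kappa\approx k\sqrt{d/2}$. Take $k=d=2$, $\alpha=0.05$ and $B=1000$, the number of replicates used by CCR. The formula then predicts rejection rates near $0.64$, $0.16$ and $0.06$ for $n=10^3$, $10^4$ and $5\times10^5$, and higher rates in higher dimensions. These figures are approximations from the limit, and they agree qualitatively with the behaviour that CCR report.

(4) The positive results are pointwise in $P$. For general Gaussian mixtures, Corollary 1 gives no explicit rate for $B_n$.
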